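\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Rate}{\mathrm{Rate}}
\newcommand{\lw}{\ell^{\mathrm{weak}}}

\title{One Inequality Suffices: A Short Proof of Fast Learning\\ from Weak Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Robinson, Jegelka and Sra that features learned from many weak labels allow a target task to be learned from $n$ strong labels at rates up to $\widetilde{\mathcal O}(1/n)$. We give a self-contained proof of under a page. It takes the expectation of one elementary inequality between two real numbers, and then applies Markov's inequality on a net. Categorical and continuous weak labels are treated together, and all constants are explicit. The result is also stronger: for continuous weak labels, $\Omega(n^{\beta})$ weak examples give the guarantee that previously required $\Omega(n^{2\beta})$.
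\end{abstract}

\section{Introduction}

Labels for the task one cares about are often scarce, while coarser or cheaper labels for the same inputs are plentiful. A common remedy is to learn a feature map from the $m$ cheap ``weak'' labels, freeze it, and fit a small model on top of it using the $n$ expensive ``strong'' labels.

Robinson, Jegelka and Sra \cite[Theorem 10]{rjs} showed that this procedure can attain fast rates. They assume that the strong task satisfies the central condition under an ideal feature map, and the difficulty is that the learner has only an estimate of that map. Their proof first derives a weakened central condition for the estimate, with separate arguments for categorical and continuous weak labels. It then establishes a generalization bound under the weakened condition. This second part modifies each excess loss so that an exponential moment equals one exactly, and then imports bounds from \cite{vanerven} that come from the analysis of a moment problem. We ask:
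\begin{quote}
\emph{Can the fast rate be read off directly from the assumptions on the ideal features?}
\end{quote}

It can. The exponential needed for a Chernoff bound is dominated pointwise by a constant plus three terms. The mean of one is the excess risk, up to a negative factor. The means of the other two are exactly what the assumptions control. Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \cite{rjs} from this one inequality. The proof needs no intermediate condition, modified random variable, moment problem, variance bound or case distinction. Its only probabilistic inequalities are Jensen's, Markov's and the union bound.
\item We obtain a bound that is linear in the weak risk for both kinds of weak label, where \cite{rjs} has a square root for continuous labels. If a continuous weak task is learned at rate $1/\sqrt m$, fast rates therefore follow from $m=\Omega(n^2)$ in place of $m=\Omega(n^4)$.
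\end{itemize}

\section{Weakly Supervised Learning}

The setting is that of \cite{rjs}. An input, a weak label and a strong label $(X,W,Y)\in\mathcal X\times\mathcal W\times\mathcal Y$ have joint law $P$. The learner receives two independent i.i.d.\ samples, one of size $m$ from $P_{X,W}$ and one of size $n$ from $P_{X,Y}$. It has a class $\G$ of feature maps $g:\mathcal X\to\mathcal Z$, where $\mathcal Z$ lies in a Euclidean space, and a class $\F$ of strong predictors $f:\mathcal X\times\mathcal Z\to\mathcal Y$.

The weak loss $\lw(w,w')$ is $\mathbf 1\{w\ne w'\}$ for categorical labels and $\|w-w'\|$ for continuous labels. The weak risk of a feature map is
\[
r(g)=\E\,\lw\big(\beta_g^\top g(X),W\big),
\]
where $\beta_g$ is a linear predictor minimizing this expectation. An unknown ideal feature map $g_0$ is assumed to satisfy $\beta_{g_0}^\top g_0(X)=W$.

For the strong loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_+$ we write
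\[
\ell_{f,g}(x,y)=\ell\big(f(x,g(x)),y\big),\qquad \Risk(f,g)=\E\,\ell_{f,g}(X,Y).
\]
The benchmark is a pair $(f^*,g^*)$ in which $g^*$ minimizes $r$ over $\G$ and $f^*$ minimizes $\Risk(\cdot,g^*)$ over $\F$.

\subsection{The feature transfer algorithm}

The algorithm has two stages.
\begin{enumerate}
\item Run any learning procedure on the weak sample to obtain $\hat g\in\G$.
\item Run empirical risk minimization (ERM) on the strong sample to obtain
\[
\hat f\in\operatorname*{argmin}_{f\in\F}\ \frac1n\sum_{i=1}^n\ell_{f,\hat g}(X_i,Y_i).
\]
\end{enumerate}
It returns $x\mapsto\hat f(x,\hat g(x))$, whose \emph{excess risk} is $\Risk(\hat f,\hat g)-\Risk(f^*,g^*)$. The first stage enters the analysis through a single number.

\begin{defn}[Weak learning rate]
$\Rate_m(\delta)$ denotes a bound such that $r(\hat g)\le\Rate_m(\delta)$ with probability at least $1-\delta$. Following \cite{rjs}, the notation $\Rate_m=\mathcal O(m^{-\alpha})$ suppresses the dependence on the confidence level.
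\end{defn}

\section{Excess Risk Analysis}\label{sec:analysis}

Our goal is the following statement, which Theorem~\ref{thm:main} makes precise.

\begin{theorem}[Informal]
If $\Rate_m=\mathcal O(m^{-\alpha})$ and $m=\Omega(n^\beta)$, then under the assumptions of \cite{rjs} feature transfer has excess risk $\widetilde{\mathcal O}(n^{-1}+n^{-\alpha\beta})$ with high probability, for both categorical and continuous weak labels.
\end{theorem}

\subsection{Relating weak and strong tasks}

Two assumptions connect the tasks. The first says that feature maps with similar weak predictions incur similar strong losses.

\begin{defn}[Relative Lipschitz property]\label{def:lip}
For $L>0$, the class $\F$ is \emph{$L$-Lipschitz relative to $\G$} if
\[
|\ell_{f,g}(x,y)-\ell_{f,g'}(x,y)|\le L\,\lw\big(\beta_g^\top g(x),\beta_{g'}^\top g'(x)\big)
\]
for all $f\in\F$, all $x,y$, and all feature maps $g,g'$. As in the proofs of \cite[Propositions 6--8]{rjs}, the feature maps here are the members of $\G$ together with $g_0$.
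\end{defn}

Setting $g'=g_0$ and taking expectations gives the only consequence we need:
\begin{equation}\label{eq:L1}
\E\,|\ell_{f,g}-\ell_{f,g_0}|\le L\,r(g)\qquad\text{for all } f\in\F,\ g\in\G.
\end{equation}
The second assumption says that the strong task is easy given the ideal features.

\begin{defn}[Central condition \cite{vanerven}]\label{def:central}
For $\eta>0$, the \emph{$\eta$-central condition} holds if there is an $f_0\in\F$ such that the excess losses $\Delta_{f,g}:=\ell_{f,g}-\ell_{f_0,g}$ satisfy
\[
\E\,e^{-\eta\Delta_{f,g_0}}\le1\qquad\text{for all }f\in\F.
\]
\end{defn}

The condition is imposed only at $g_0$, and $f_0$ need not equal $f^*$.

\subsection{Generalization bound}

We keep the regularity assumptions of \cite[Proposition 9]{rjs}. The loss takes values in $[0,B]$ and is continuously differentiable in its first argument, and $\mathcal Y$ is compact. Predictors are identified with parameter vectors in a Euclidean ball of radius $R$ in $\mathbb R^d$, and are $L'$-Lipschitz in these parameters. As in \cite{rjs}, differentiability and compactness serve only to make $\ell(\cdot,y)$ Lipschitz with a constant $\kappa$ independent of $y$.\footnote{Continuous differentiability is understood to mean that the gradient is continuous on $O\times\mathcal Y$ for an open set $O\supset\mathcal Y$. For some $a>0$, its norm is then at most a constant $M$ whenever the first argument is within distance $a$ of $\mathcal Y$. One can take $\kappa=\max\{M,B/a\}$, using the mean value theorem for two points at distance at most $a$ and boundedness otherwise.} Thus all we use is that, pointwise and for all $f,f',g$,
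\begin{equation}\label{eq:reg}
0\le\ell_{f,g}\le B,\qquad \|f\|_2\le R,\qquad |\ell_{f,g}-\ell_{f',g}|\le\kappa L'\|f-f'\|_2 .
\end{equation}

The proof rests on the following inequality.

\begin{lemma}\label{lem:key}
For all $u,v\in[-1,1]$,
\[
6e^{-v/2}\;\le\;4+2e^{-u}-v+6|u-v|.
\]
\end{lemma}

Think of $u$ and $v$ as the scaled excess losses of one predictor under the ideal and the learned features. The central condition bounds the mean of $e^{-u}$, and \eqref{eq:L1} bounds the mean of $|u-v|$. So whenever $\E v$ is large compared with the weak risk, $\E e^{-v/2}$ falls below one by an amount proportional to $\E v$. Such a predictor is exponentially unlikely to look as good as $f_0$ on the sample. A union bound over a net then gives the result.

\begin{theorem}[Main result]\label{thm:main}
Suppose that $\F$ is $L$-Lipschitz relative to $\G$, and that the $\eta$-central condition and \eqref{eq:reg} hold. Put $V=\max\{B,1/\eta\}$. For every $\varepsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
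\begin{equation}\label{eq:main}
\Risk(\hat f,\hat g)-\Risk(f^*,g^*)\le
\frac{6V}{n}\Big(d\log\Big(1+\frac{2\kappa RL'}{\varepsilon}\Big)+\log\frac2\delta\Big)+4\varepsilon+14L\,\Rate_m(\delta/2).
\end{equation}
In particular, let $\Rate_m=\mathcal O(m^{-\alpha})$ and $m=\Omega(n^\beta)$ with $\alpha,\beta>0$. Then for either weak loss, with probability at least $1-\delta$, the excess risk is
\begin{equation}\label{eq:rate}
\mathcal O\Big(\frac{d\alpha\beta\log(RL'n)+\log(1/\delta)}{n}+\frac{L}{n^{\alpha\beta}}\Big).
\end{equation}
\end{theorem}

As in \cite{rjs}, the $\mathcal O$ treats $B$, $\eta$ and $\kappa$ as constants. Theorem 10 of \cite{rjs} asserts \eqref{eq:rate} when $m=\Omega(n^\beta)$ for categorical labels, and when $m=\Omega(n^{2\beta})$ for continuous labels. Both cases are contained in Theorem~\ref{thm:main}. The complete proofs of the lemma and the theorem are in Appendix~\ref{app}.

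\section{Related Work}

\paragraph{Weakly supervised learning.}
The model, the assumptions and the rate \eqref{eq:rate} are due to Robinson, Jegelka and Sra \cite{rjs}, and the last step of our proof is a variant of their Proposition 6. For continuous labels they split on whether the weak error exceeds a threshold, and optimizing the threshold produces the square root. We avoid it by using that the exponential is Lipschitz on a bounded interval. Zhang, Khan, Chen and Grossman \cite{zhang} extend the categorical case to labels attached to sets of inputs, following the same chain of propositions as \cite{rjs}. We know of no earlier proof of the theorem that departs from this chain.

\paragraph{Fast rates.}
Applying a Chernoff bound on a net is the standard way to analyze ERM under the central condition \cite{mw,vanerven,mehta}, and we take that outline from these works. The substantial step is to push an exponential moment below one by a multiple of the excess risk. Mehta and Williamson \cite{mw} do this through Kemperman's solution of the general moment problem. Another route derives a Bernstein condition from the central condition and then invokes Bernstein's inequality \cite{vanerven,mehta}. In the present setting, that route would also require transferring the variance bound from $g_0$ to $\hat g$. Lemma~\ref{lem:key} takes the place of all three steps.

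The closest idea to ours is that of Gr\"unwald and Mehta \cite{gm}, who bound the excess risk directly in terms of an exponential moment at a smaller exponent, even for unbounded losses. Their result generalizes classical comparisons of Kullback--Leibler divergence with Hellinger distance \cite{bm}, and Wu et al.\ \cite{wu} study such a moment bound as a condition in its own right. The case $u=v$ of Lemma~\ref{lem:key} is an elementary pointwise form of this comparison, and we claim no novelty for that principle. Our contribution is a two-variable form, checked by one differentiation, that absorbs the change of features at the same time.

\paragraph{Learning with a nuisance component.}
Foster and Syrgkanis \cite{fs} bound the excess risk under a target loss in terms of the excess risk under an estimated loss. Van der Laan \cite{vdl} gives a recent exposition that combines such transfer bounds with Bernstein conditions and localized complexities. These tools cover much richer classes $\F$, but they are not needed for Theorem~\ref{thm:main}.

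\section{Discussion}

Two relaxations mentioned in \cite{rjs} follow from the same proof. First, suppose $g_0$ predicts $W$ only approximately. Both weak losses are metrics, so \eqref{eq:L1} holds with $r(g)+r(g_0)$ in place of $r(g)$. This adds $14L\,r(g_0)$ to \eqref{eq:main}.

Second, suppose the bound $1$ in Definition~\ref{def:central} is relaxed to $e^{\eta\varepsilon_0}$ with $0\le\varepsilon_0\le B$. The right-hand sides in \eqref{eq:jensen} below become $e^{\varepsilon_0/V}\le1+2\varepsilon_0/V$ and $-\varepsilon_0$. Step 1 then loses $4\varepsilon_0$ and Step 3 loses $\varepsilon_0$, which adds $5\varepsilon_0$ to \eqref{eq:main}.

Finally, the linear dependence on the weak risk cannot be improved for an arbitrary first stage. Let $X$ be uniform on $[0,1]$, let $W=Y=1$, and let $\ell$ be the square loss on $[0,1]$. Take the single predictor $f(x,z)=z$ and the feature maps $g_t(x)=\mathbf 1\{x\ge t\}$ for $0\le t<1/2$. For either weak loss we have $\beta_{g_t}=1$, and the assumptions hold with $L=1$. If $\hat g=g_t$, then the weak risk and the excess risk both equal $t$.

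\clearpage
\appendix
\section{Proofs for Section \ref{sec:analysis}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The function $\varphi(v)=4+2e^{-v}-v-6e^{-v/2}$ has $\varphi(0)=0$ and
\[
\varphi'(v)=(1-e^{-v/2})(2e^{-v/2}-1).
\]
On $[-1,1]$ the first factor has the sign of $v$ and the second is positive, so $\varphi\ge0$ there. It remains to note that $2e^{-v}\le2e^{-u}+6|u-v|$, by the mean value theorem and $2e<6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $1/V\le\eta$, the central condition and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E\,e^{-\Delta_{f,g_0}/V}\le1\qquad\text{and}\qquad\E\,\Delta_{f,g_0}\ge0\qquad\text{for all }f\in\F.
\end{equation}
Put $\rho=L\,\Rate_m(\delta/2)$. With probability at least $1-\delta/2$ we have $L\,r(g^*)\le L\,r(\hat g)\le\rho$. Condition on such a $\hat g$, which does not affect the law of the strong sample. Let $\mu_f$ be the mean of $\Delta_{f,\hat g}$, and let $\hat\mu_f$ be its average over the strong sample.

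\medskip\noindent\textbf{Step 1: one predictor.}
Fix $f$ and apply Lemma~\ref{lem:key} to $u=\Delta_{f,g_0}/V$ and $v=\Delta_{f,\hat g}/V$, which lie in $[-1,1]$. We have $\E e^{-u}\le1$ by \eqref{eq:jensen}, and $\E|u-v|\le2\rho/V$ by \eqref{eq:L1} for $f$ and $f_0$. Hence
\[
\E\,e^{-v/2}\le1-\frac{\mu_f-12\rho}{6V}\le\exp\Big(-\frac{\mu_f-12\rho}{6V}\Big).
\]
Multiplying over the $n$ independent examples gives
\begin{equation}\label{eq:moment}
\E\exp\Big(\frac{n}{6V}\,(\mu_f-3\hat\mu_f-12\rho)\Big)\le1 .
\end{equation}

\noindent\textbf{Step 2: all predictors.}
Let $N$ be a maximal subset of $\F$ whose points are more than $s=\varepsilon/(\kappa L')$ apart. The balls of radius $s/2$ about them are disjoint and lie in a ball of radius $R+s/2$, so $|N|\le(1+2\kappa RL'/\varepsilon)^d$. By \eqref{eq:moment}, Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
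\mu_f-3\hat\mu_f\le12\rho+\frac{6V}{n}\log\frac{2|N|}{\delta}\qquad\text{for all }f\in N.
\]
By maximality some $f\in N$ is within distance $s$ of $\hat f$. By \eqref{eq:reg}, replacing this $f$ with $\hat f$ changes the left side by at most $4\varepsilon$. Since $\hat f$ is an empirical risk minimizer, $\hat\mu_{\hat f}\le\hat\mu_{f_0}=0$. Therefore
\begin{equation}\label{eq:erm}
\Risk(\hat f,\hat g)-\Risk(f_0,\hat g)=\mu_{\hat f}\le12\rho+4\varepsilon+\frac{6V}{n}\log\frac{2|N|}{\delta}.
\end{equation}

\noindent\textbf{Step 3: the benchmark.}
Using \eqref{eq:L1}, then \eqref{eq:jensen}, then \eqref{eq:L1} again,
\[
\Risk(f_0,\hat g)\le\Risk(f_0,g_0)+\rho\le\Risk(f^*,g_0)+\rho\le\Risk(f^*,g^*)+2\rho .
\]
Together with \eqref{eq:erm}, this proves \eqref{eq:main} with total failure probability at most $\delta$.

For \eqref{eq:rate}, take $\varepsilon=Ln^{-\alpha\beta}$. Then $4\varepsilon+14\rho=\mathcal O(Ln^{-\alpha\beta})$, and $\log(1+2\kappa RL'/\varepsilon)\sim\alpha\beta\log(RL'n)$ as $n\to\infty$.
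\end{proof}

\end{document}
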